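# Pattern Search on Analytic Functions: When the Iterates Must Diverge and When They Converge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounded gradient trajectories of a real analytic function converge. This theorem of Łojasiewicz extends to descent methods with sufficient decrease, and we ask whether it extends to pattern search, which requires only simple decrease on a mesh. First, we give a polynomial with compact level sets on which coordinate search with step halving diverges from almost every starting point. Second, we show that in dimension $n\ge3$, for any starting point, any nested meshes with bounded refinement ratios and any finite set of poll directions, there is a polynomial on which every run is bounded and none converges. This holds for all search and polling strategies. Third, we consider methods without a search step that cycle through a finite list of poll sets in general position. For each analytic function of $n\ge 2$ variables and almost every basis of the mesh, all their bounded runs have finite length and converge to a stationary point. For $n\le2$, their bounded runs converge for every basis if the step size is never increased.

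**Key words:** Pattern search algorithms, convergence of iterates, real analytic functions, Łojasiewicz inequality, simple decrease.

## 1 Introduction

Suppose that a real analytic function $f:\mathbb R^n\to\mathbb R$ is minimized by a pattern search method, and that the iterates remain bounded. We want to know whether they converge to a single point.

We use the framework of Torczon [11], as formulated by Audet and Dennis [4]. The data are a starting point $x_0$, a step size $\Delta_0>0$, a nonsingular basis matrix $B$, a finite set $\mathcal D\subset\mathbb Z^n$ that positively spans $\mathbb R^n$, a rational number $\tau>1$ and an integer $g\ge1$. Each iteration is of one of two kinds.

- A *successful* iteration moves to a point $x_{k+1}\in x_k+\Delta_kB\mathbb Z^n$ with $f(x_{k+1})<f(x_k)$. It sets $\Delta_{k+1}=\tau^w\Delta_k$ for an integer $0\le w\le g$.
- An *unsuccessful* iteration sets $x_{k+1}=x_k$ and $\Delta_{k+1}=\tau^{-w}\Delta_k$ for an integer $1\le w\le g$. It is allowed only after a failed poll: for some positive spanning set $D\subset\mathcal D$, we have $f(x_k+\Delta_kBd)\ge f(x_k)$ for all $d\in D$.

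A *run* is any infinite sequence obeying these rules. Its choices may be adaptive or random, and may use complete knowledge of $f$. The meshes are *nested* if $\tau$ is an integer, as with the usual step halving. The standard theory [4, 7, 11] shows that every bounded run on a $C^2$ function satisfies, for some constant $C$,

$$\liminf_{k\to\infty}\Delta_k=0,\qquad \|\nabla f(x_k)\|\le C\Delta_k\ \text{ at unsuccessful iterations.}\tag{1}$$

Audet [2] showed that little more is true for continuously differentiable functions. His second example has a nonstationary accumulation point. His third has infinitely many accumulation points, even under Torczon's strongest assumptions. Each example pairs one strategy with a function defined piecewise. This leaves open whether a more regular function, or a better strategy, restores convergence.

For gradient methods, analyticity does. Absil, Mahony and Andrews [1] derive convergence of bounded iterates from the Łojasiewicz inequality [10] and a sufficient decrease condition. Khanh, Mordukhovich and Tran [9] give results of this kind for methods based on approximate gradients. Pattern search imposes no such condition. Its iterates are known to converge near a nondegenerate minimizer, under additional algorithmic assumptions (Dolan, Lewis and Torczon [7]). The covering step of Audet, Bouchet and Bourdin [3] makes refined points local minimizers, but allows several of them. We know of no published result that settles the analytic case.

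Section 2 shows that analyticity is not enough: coordinate search diverges on an explicit polynomial with compact level sets, from almost every starting point.

Section 3 shows that a better strategy is not enough either. For $n\ge3$ and any data with nested meshes, there is one polynomial on which all runs are bounded and divergent.

Section 4 reverses the quantifiers. We take a pattern search that cycles through finitely many poll sets in general position and has no search step. For each analytic function and almost every $B$, all its bounded runs converge, with finite length. Neither sufficient decrease nor complete polling is needed, and the step size may increase.

Section 5 shows that the same method, without step increases, converges for every $B$ when $n\le2$. Thus a nested mesh pattern search whose bounded runs converge on all analytic functions exists if and only if $n\le2$.

The following observation is used in Sections 2 and 3. Let the meshes be nested, let $\delta=\tau^{-\ell}\Delta_0$ for an integer $\ell\ge0$, and let $k(\delta)$ be the first $k$ with $\Delta_{k+1}<\delta$. Up to iteration $k(\delta)$, all iterates and poll points lie in $x_0+\delta B\mathbb Z^n$. If these iterates are bounded, only finitely many of these iterations succeed, so $k(\delta)$ is finite. Iteration $k(\delta)$ is then unsuccessful, and $\delta\le\Delta_{k(\delta)}<\tau^g\delta$.

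## 2 Divergence from almost every starting point

Consider the polynomial

$$f(u,v,z)=\rho^6+z^2+uz^3+z^4,\qquad \rho=u^2+v^2-1 .$$

Its level sets are compact, since $|uz^3|\le\frac14u^4+\frac34z^4$. Take $B=I$, $\mathcal D=\{\pm e_1,\pm e_2,\pm e_3\}$, $\tau=2$ and $g=1$.

The mechanism is that of Audet's third example: the sign of one variable determines the descent direction along a valley. Here the valley is the circle $\rho=z=0$, and it is flat enough for coordinate steps to follow it.

**Proposition 2.1** *Let $x_0=(u_0,v_0,z_0)$. Suppose that the binary expansion of the fractional part of $z_0/\Delta_0$ contains both 010 and 101 infinitely often, as it does for almost every $z_0$. Then $(1,0,0)$ and $(-1,0,0)$ are accumulation points of every run.*

**Proof:** Every stationary point has $z=0$. Otherwise $2+3uz+4z^2=0$, which gives $9u^2\ge32$ and $|z|\le|u|$. The equation $12u\rho^5+z^3=0$ then gives $12|\rho|^5\le u^2\le\rho+1$. This is impossible, because $\rho\ge u^2-1>2$.

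Let $\delta=2^{-\ell}\Delta_0$, and let $(u,v,z)$ be the iterate of index $k(\delta)$. The poll with step $\delta$ fails there. By (1), all accumulation points of these iterates are stationary, so $z\to0$ as $\ell\to\infty$. Near $t=0$, the function $t^2+ut^3+t^4$ increases strictly with $|t|$ on each side of the origin. Hence $|z|<\delta$ for large $\ell$.

For infinitely many $\ell$, the fractional part of $z_0/\delta$ lies in $[\frac14,\frac38]$. Then $z/\delta$ lies in $[\frac14,\frac38]$ or in $[-\frac34,-\frac58]$. In the second case the step $\delta e_3$ decreases $f$ when $\ell$ is large. Therefore $z\ge\delta/4$.

Choose $C$ so that poll steps change $\rho$ by at most $C\delta$. If $|\rho|\le C\delta$, the step $-\delta e_1$ changes $f$ by at most $(2C\delta)^6-\delta^4/64<0$. If $\rho<-C\delta$, a step that increases $|v|$ decreases $f$. Thus $\rho>C\delta$, and any step that reduces $u^2$ or $v^2$ reduces $\rho^6$. This forces $|v|\le\delta/2$, and so $u^2>1-\delta^2/4$. It also forces $u<0$, since otherwise the step $-\delta e_1$ would reduce both $\rho^6$ and $uz^3$.

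The only stationary point with $v=z=0$ and $u\le-1$ is $(-1,0,0)$, so these iterates converge to it. The word 101 yields $(1,0,0)$, through the symmetry $(u,z)\mapsto(-u,-z)$. ∎

## 3 A polynomial on which every run diverges

The previous example relies on poll directions that lie in the plane of the valley. With other poll sets, a method can leave that plane at every step, fail, and refine the mesh without moving. We now remove this possibility.

**Theorem 3.1** *Let $n\ge3$, and fix $x_0,\Delta_0,B,\mathcal D,g$ and an integer $\tau\ge2$. There is a nonnegative polynomial $f$ on $\mathbb R^n$ for which every run is bounded and has at least two accumulation points.*

We first design a discontinuous function shaped like a staircase. Its terraces are wide enough for every poll set to follow their slope, and the slope reverses from one terrace to the next. We then reproduce this function exactly by a polynomial, at all the mesh points that matter. Polynomials have been fitted to a self-similar trajectory before, for instance by Dai [6] for the BFGS method. Prescribing level sets to trap an algorithm is also the approach of Bolte and Pauwels [5] for smooth convex functions. Here one polynomial must control all runs at once.

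Let $M=\max_{d\in\mathcal D}\|d\|$. Choose $\kappa\in(0,1]$ such that, for each vector $p$, every positive spanning subset of $\mathcal D$ contains a direction $d$ with $p\cdot d\le-\kappa\|p\|$. Put $c=M^2/\kappa$, and let $\nu\ge12c^2\tau^g$ be a power of $\tau$. Define

$$\mu=\nu^4,\quad \Lambda=\mu^6,\quad A=12c\nu^2,\quad \delta_j=\mu^{-j-2},\quad s_j=\nu^3\delta_j\qquad(j\in\mathbb Z).$$

Then $A/s_j\ge1$ for $j\ge-1$, and $As_j\le1$ for $j\ge0$.

Write $x=(u,z)\in\mathbb R^{n-2}\times\mathbb R^2$. After an affine change of variables, we may assume that

$$B=I,\qquad\Delta_0=\delta_0,\qquad x_0=(0,\delta_0\zeta),\qquad\zeta=\Big(\frac1{\nu-1},\frac1{\Lambda-1}\Big).$$

*Terrace* $j$ is the annulus $s_{j+1}<\|z\|\le s_j$. We associate with it the point $a_j=(-1)^je_1\in\mathbb R^{n-2}$ and the quadratic

$$G_j(u,z)=1+\|u-a_j\|^2+A\|z\|^2/s_j .$$

The relevant mesh points are

$$Z_j=\delta_0\zeta+\delta_j\mathbb Z^2,\qquad \mathcal R=\bigcup_{j\ge0}\{z\in Z_j:\|z\|\le6s_{j-1}\}.$$

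For $z\in Z_j$ with $j\ge 0$, there are integers $\alpha,\beta$ such that

$$\frac z{\delta_j}=\Big(\frac{\alpha}{\nu-1},\frac{\beta}{\Lambda-1}\Big),\qquad\alpha\equiv1 \pmod{\nu-1},\qquad\beta\equiv\mu^j\pmod{\Lambda-1}.\tag{2}$$

In particular $\|z\|\ge\delta_j/(\nu-1)>s_{j+1}$. So $Z_j$ meets no terrace of index greater than $j$.

**Lemma 3.2** *There is an integer $N\ge1$ with the following property. If $q\ge N$ is an integer and $\psi:\mathbb R^2\setminus\{0\}\to\mathbb R$ satisfies $\psi(z/\Lambda)=\Lambda^{-q}\psi(z)$, then $\psi$ agrees on $\mathcal R$ with a homogeneous polynomial of degree $q$.*

**Proof:** For $z\in Z_j$ with $\|z\|\le6s_{j-1}=6\nu^7\delta_j$, the integers in (2) are bounded independently of $j$, and $0<|\alpha|\le6\mu^2$. So the slope $z_2/z_1$ takes finitely many values on $\mathcal R$. Let $N$ be their number.

Suppose that two such points $z\in Z_j$ and $z'\in Z_{j'}$ have the same slope. Then $\alpha'\beta=\alpha\beta'$, and hence $\alpha'\mu^j\equiv\alpha\mu^{j'}$ modulo $\Lambda-1$. Exchanging the points if necessary, write $j'-j=6i+r$ with $i\in\mathbb Z$ and $0\le r\le3$. Since $\mu^6\equiv1$, we get $\alpha'\equiv\alpha\mu^r$. But $|\alpha'-\alpha\mu^r|\le12\mu^5<\Lambda-1$, so $\alpha'=\alpha\mu^r$. It follows that $z_1'=\Lambda^{-i}z_1$, and so $z'=\Lambda^{-i}z$.

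Consequently $\psi(z)/z_1^q$ depends only on the slope when $z\in\mathcal R$. Interpolate its $N$ values by a polynomial $L$ of degree less than $N$. The required polynomial is $z_1^qL(z_2/z_1)$. ∎

For $z$ on terrace $j$, put $s(z)=s_j$ and $a(z)=a_j$. Then $s(z/\Lambda)=s(z)/\Lambda$ and $a(z/\Lambda)=a(z)$. The expression

$$(s_jG_j)^N=\big(s(z)(1+\|u-a(z)\|^2)+A\|z\|^2\big)^N$$

is a polynomial in $u$. Its coefficients are sums of functions covered by Lemma 3.2, with $N\le q\le2N$. It therefore agrees on $\mathbb R^{n-2}\times\mathcal R$ with a polynomial $Q(u,z)$. Likewise $(s(z)^{2N}-\|z\|^{2N})^{1/2}$ agrees on $\mathcal R$ with a polynomial $R(z)$. The objective function is

$$f(u,z)=\|z\|^{2N}+R(z)^2+Q(u,z)^2 .$$

It is convenient to compare values of $F=f^{1/(2N)}$. We have $F\ge\|z\|$ everywhere. If $z\in\mathcal R$ lies on terrace $j$, then

$$F=s_j(1+G_j^{2N})^{1/(2N)},\qquad\text{so that}\qquad s_jG_j\le F\le2s_jG_j.\tag{3}$$

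**Lemma 3.3** *Let $x=(u,z)$ with $z$ on terrace $i\ge-1$. Let $\|u-a_i\|\le3\nu^2$ and $0<\Delta\le s_i/(2c)$. Suppose that a poll with step $\Delta$ fails at $x$, and that the $z$-components of $x$ and of the poll points belong to $\mathcal R$. Then $\|\nabla G_i(x)\|\le cA\Delta/s_i$.*

**Proof:** Let $p=\nabla G_i(x)=(2(u-a_i),\,2Az/s_i)$, and suppose that $\|p\|>cA\Delta/s_i$. Take a poll direction $d=(d_u,d_z)$ with $p\cdot d\le-\kappa\|p\|$, and put $x'=(u',z')=x+\Delta d$. Then

$$G_i(x')-G_i(x)\le-\kappa\Delta\|p\|+AM^2\Delta^2/s_i<0 .$$

We claim that $\|z'\|\le s_i$. If $\|z\|\le s_i/2$, this follows from $M\Delta\le s_i/2$. Otherwise $\|p\|\ge A$, and

$$\frac{2A}{s_i}\,z\cdot d_z=p\cdot d-2(u-a_i)\cdot d_u\le-\kappa A+6\nu^2M\le-\frac{\kappa A}2 .$$

Hence $\|z'\|^2-\|z\|^2\le\Delta(-\kappa s_i/2+M^2\Delta)\le0$, which proves the claim.

If $z'$ lies on terrace $i$, then (3) gives $F(x')<F(x)$. If it lies on a terrace $i'>i$, then

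$$G_{i'}(x')\le1+\big(2\|u'-a_i\|^2+8\big)+As_{i'}\le10\,G_i(x'),$$

and (3) gives $F(x')\le(20/\mu)s_iG_i(x)<F(x)$. In both cases the poll succeeds, a contradiction. ∎

**Proposition 3.4** *Every run is bounded. For each $j\ge0$, the index $k_j=k(\delta_j)$ is finite, and the iterate $x_{k_j}=(u,z)$ satisfies $\|u-a_j\|\le\frac12$ and $F(x_{k_j})\le5s_j$.*

**Proof:** We use induction on $j$, with $k_{-1}=0$. The point $\delta_0\zeta\in\mathcal R$ lies on terrace 0, and $G_0(x_0)\le3$. So $F(x_0)\le6s_0\le5s_{-1}$.

Assume that $k_{j-1}$ is finite and $F(x_{k_{j-1}})\le5s_{j-1}$. Let $x_k=(u,z)$ with $k_{j-1}\le k\le k_j$. Then $z\in Z_j$ and $\|z\|\le F(x_k)\le5s_{j-1}$, so $z\in\mathcal R$. Let $i$ be its terrace. We have $i\le j$ by (2), and $i\ge j-1$ because $s_i\le F(x_k)$. Furthermore,

$$\|u-a_i\|^2\le G_i(x_k)\le F(x_k)/s_i\le5\mu,$$

so $\|u-a_i\|\le3\nu^2$. These bounds are uniform in $j$, and they show that $k_j$ is finite.

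At iteration $k_j$ the poll fails with a step

$$\Delta<\tau^g\delta_j\le\frac{s_j}{12c^2\nu^2}.$$

The $z$-components of the poll points lie in $Z_j$ and have norm at most $6s_{j-1}$. So Lemma 3.3 applies. The $z$-component of $\nabla G_i$ gives $\|z\|\le c\Delta/2\le s_j$, and hence $i=j$. The $u$-component gives $2\|u-a_j\|\le cA\Delta/s_j\le1$. Finally $G_j(x_{k_j})\le\frac94$, so $F(x_{k_j})\le5s_j$. Since $k_j\to\infty$, the bounds above cover the whole run. ∎

The $u$-components thus visit both balls of radius $\frac12$ about $\pm e_1$ infinitely often. This proves Theorem 3.1.

The polynomial $f$ vanishes on $z=0$, so its level sets are not compact, although all runs are bounded. Outside a fixed ball, the proof uses only lower bounds on $f$. We may therefore add $\max(0,\|x\|^2-b)^{r+1}$ with $b$ large, and obtain a $C^r$ semialgebraic example with compact level sets. We may also keep the polynomial and impose large bound constraints. We do not know whether Theorem 3.1 holds for noninteger $\tau$, or with a polynomial whose level sets are compact.

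## 4 Convergence for almost every basis

In Theorem 3.1 the function is chosen after the mesh. In this section the function is fixed first, and $\tau>1$ is any rational number.

Let $m=n(n+3)/2$, and let $D_1,\dots,D_m\subset\mathbb Z^n$ be finite positive spanning sets. A *configuration* is a list of points

$$y_0=0,\qquad y_i=y_{i-1}+\tau^{w_i}d_i\quad(1\le i\le m),$$

where $d_i\in D_i$ and the $w_i$ are integers with $|w_i|\le mg$. There are finitely many configurations. The sets $D_i$ are in *general position* if no nonzero polynomial of degree at most two vanishes on a configuration. The points of each configuration are then distinct and span $\mathbb R^n$.

Such sets are easy to obtain. Let $D_i$ consist of the columns of a matrix $M_i$ and their opposites. The polynomials of degree at most two form a space of dimension $m+1$. So general position asks that finitely many determinants be nonzero. Each is a nonzero polynomial in the entries of $M_1,\dots,M_m$, because $y_1,\dots,y_m$ can be placed freely. We can therefore choose rational matrices $M_i$ as close to the identity as we wish, and clear a common denominator. Each poll then costs at most $2n$ evaluations.

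*Cyclic search* polls with $D_1$ until the first success, with $D_2$ until the second, and so on, returning to $D_1$ after $D_m$. A successful iteration moves to any improving poll point. The step size is updated as in Section 1.

**Theorem 4.1** *Let $f$ be real analytic on $\mathbb R^n$, $n\ge2$. Fix $\Delta_0,\tau,g$ and poll sets in general position. For Lebesgue almost every matrix $B$, every bounded run of cyclic search, from any starting point, satisfies*

$$\Delta_k\to0\qquad\text{and}\qquad\sum_k\|x_{k+1}-x_k\|<\infty,$$

*and converges to a stationary point $\hat x$. Moreover, there are $C,\eta>0$, depending on the run, such that $\|x_k-\hat x\|\le C\Delta_k^\eta$ at all unsuccessful iterations.*

The proof is a dimension count. The shapes of $f$ at small scales form a family of polynomials of dimension at most $n$. For a configuration to lie on a level set of one of them, $n+1$ conditions must hold. A generic basis therefore excludes this, and several simple decreases add up to a sufficient one.

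We use the dimension theory of globally subanalytic sets, which include semialgebraic sets [8]. For such sets and maps, the following hold.

- Images do not increase dimension, and bijections preserve it.
- The dimension of a set is at most that of its image plus the largest dimension of a fibre.
- The frontier $\overline S\setminus S$ of a nonempty set $S$ has smaller dimension than $S$.
- A subset of a manifold has full dimension only if it has interior points. Otherwise it has measure zero.

**Lemma 4.2** *Let $n\ge2$, let $y_0,\dots,y_m$ be a configuration, and let $P$ be a nonconstant real polynomial on $\mathbb R^n$. Then the set*

$$Y(P)=\{(t,B)\in\mathbb R^n\times\mathbb R^{n\times n}:\ \det B\ne0,\ \ P(t+By_i)=P(t)\text{ for all }i\}$$

*has dimension at most $n^2-1$.*

**Proof:** Suppose first that $P(x)=p(\xi\cdot x)$, where $\xi\ne0$ and $p$ has degree $l\ge1$. The linear map $(t,B)\mapsto(\xi\cdot t,B^T\xi)$ is onto $\mathbb R^{n+1}$, and it sends $Y(P)$ into

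$$S=\{(\sigma,\alpha)\in\mathbb C\times(\mathbb C^n\setminus\{0\}):\ p(\sigma+\alpha\cdot y_i)=p(\sigma)\text{ for all }i\}.$$

It suffices to show that $S$ is finite. A bounded constructible subset of $\mathbb C^{n+1}$ is finite, so we show that $S$ is bounded.

Otherwise, take $(\sigma_r,\alpha_r)\in S$ tending to infinity, whose normalizations converge to a unit vector $(\sigma,\alpha)$. The leading terms of the equations give $(\sigma+\alpha\cdot y_i)^l=\sigma^l$ for all $i$. The real polynomial $|\sigma+\alpha\cdot y|^2-|\sigma|^2$ then vanishes on the configuration, and so $\alpha=0$. Thus $|\sigma_r|\to\infty$ and $\alpha_r/\sigma_r\to0$. For $h=\alpha_r\cdot y_i$ we obtain

$$0=p(\sigma_r+h)-p(\sigma_r)=h\,p'(\sigma_r)(1+o(1)).$$

Hence $\alpha_r\cdot y_i=0$ for all $i$ when $r$ is large. This gives $\alpha_r=0$, a contradiction.

Now let $P$ be arbitrary, and suppose that $\dim Y(P)\ge n^2$. We show that $P$ has the form just treated. Renumber the points so that $y_1,\dots,y_n$ are linearly independent, and use $b_i=t+By_i$, $0\le i\le n$, as coordinates for $(t,B)$. Then

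$$b_{n+1}:=t+By_{n+1}=\sum_{i=0}^n\lambda_ib_i$$

with constant coefficients whose sum is one. Since the points $y_i$ are distinct, two coefficients $\lambda_j,\lambda_{j'}$ are nonzero.

The set $Y(P)$ lies in $\{P(b_0)=\dots=P(b_n)\}$. A polynomial has finitely many critical values. So the part of this set where the common value is critical has dimension at most $(n+1)(n-1)=n^2-1$. The remaining part is a manifold of dimension $n^2$, and $Y(P)$ must contain a nonempty open subset $O$ of it.

On $O$, the value $P(b_{n+1})=P(b_0)$ is regular. Moving $b_j$ alone along its level set shows that $\nabla P(b_j)$ is parallel to $\nabla P(b_{n+1})\neq0$. The same holds for $b_{j'}$. So $\nabla P(b_j)$ and $\nabla P(b_{j'})$ are parallel throughout $O$. Keeping $b_{j'}$ fixed, we see that the level set has a constant normal direction near $b_j$. It contains a piece of a hyperplane, and therefore the whole hyperplane.

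As we move in $O$, the point $b_j$ covers an open subset of $\mathbb R^n$. Hyperplanes on different levels are disjoint, and hence parallel. Thus $\nabla P$ has a constant direction on an open set, and $P(x)=p(\xi\cdot x)$. This contradicts the first case. ∎

**Proposition 4.3** *Let $f$ be real analytic and nonconstant on $\mathbb R^n$, $n\ge2$. Almost every $B$ has the following property. For each compact set $K$ there are $c,\bar\Delta>0$ such that*

$$\max_i|f(x+\Delta By_i)-f(x)|\ge c\,\Delta\|\nabla f(x)\|\tag{4}$$

*for all $x\in K$, all $0<\Delta\le\bar\Delta$ and all configurations.*

**Proof:** It is enough to treat one configuration and the compact subsets of one open ball $U$. At each point, some derivative of $f$ of positive order is nonzero. By compactness, there is an integer $q\ge1$ such that the derivatives of orders $1$ to $q$ have no common zero on $\overline U$. Define

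$$T_{x,\Delta}(y)=\sum_{1\le|\alpha|\le q}\frac{\partial^\alpha f(x)}{\alpha!}\Delta^{|\alpha|}y^\alpha,\qquad\omega(x,\Delta)=\|T_{x,\Delta}\|,$$

where the norm is the Euclidean norm of the coefficients. For $x\in U$ and $0<\Delta\le1$, we have $\omega\ge\Delta\|\nabla f(x)\|$ and $\omega\ge c_0\Delta^q$, with $c_0>0$. Taylor's formula therefore gives, uniformly for $x\in U$ and bounded $y$,

$$f(x+\Delta y)-f(x)=T_{x,\Delta}(y)+O(\Delta^{q+1})=T_{x,\Delta}(y)+O(\Delta\,\omega(x,\Delta)).\tag{5}$$

Let $\mathcal P$ be the set of limits of $T_{x_r,\Delta_r}/\omega(x_r,\Delta_r)$ along sequences with $x_r\to\bar x\in U$ and $\Delta_r\to0$. Its elements have norm one and vanish at the origin. The graph of $T/\omega$ over $U\times(0,1)$ is globally subanalytic, of dimension $n+1$. The set $\mathcal P$ is a projection of the part of its frontier where $\Delta=0$ and $x\in U$. Hence $\dim\mathcal P\le n$.

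For $P\in\mathcal P$ and $t\in\mathbb R^n$, let $P^t$ be the polynomial $P(t+\cdot)-P(t)$ divided by its norm. Applying (5) at both $x_r$ and $x_r+\Delta_rt$ shows that

$$T_{x_r+\Delta_rt,\,\Delta_r}\big/\omega(x_r,\Delta_r)\ \to\ P(t+\cdot)-P(t).$$

So $P^t\in\mathcal P$. The map $P\mapsto P^t$ is a bijection of $\mathcal P$, with inverse $P\mapsto P^{-t}$. Consider the sets

$$E=\{(P,B):P\in\mathcal P,\ (0,B)\in Y(P)\},\qquad E'=\{(P,t,B):P\in\mathcal P,\ (t,B)\in Y(P)\}.$$

By Lemma 4.2, $\dim E'\le n+n^2-1$. The map $(P,t,B)\mapsto(P^t,B,t)$ is a bijection from $E'$ onto $E\times\mathbb R^n$. Therefore $\dim E\le n^2-1$, and the matrices that occur in $E$ form a null set.

Suppose that the property fails for a nonsingular $B$ and a compact set $K\subset U$. Then there are $x_r\in K$ and $\Delta_r\to0$ for which the left side of (4) is $o(\omega(x_r,\Delta_r))$. Along a subsequence, $x_r$ converges and $T_{x_r,\Delta_r}/\omega(x_r,\Delta_r)$ tends to some $P\in\mathcal P$. By (5), $P(By_i)=0$ for all $i$. So $B$ belongs to the null set. ∎

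**Proof of Theorem 4.1:** If a run has finitely many successes, it is eventually constant, and (1) gives all the conclusions. This covers constant functions. Otherwise $f(x_k)>f^*:=\lim f(x_k)$ for all $k$. By (1), $f^*$ is a critical value.

We exclude the null set of Proposition 4.3, and also the following one. An analytic function has countably many critical values. Take one of its critical level sets $X$, an integer $w$ and a configuration. Suppose that $x+\tau^w\Delta_0By_i\in X$ for some $x$ and all $i$. Then $B$ is a fixed linear function of $n+1$ points of $X$. Bounded parts of $X^{n+1}$ have dimension at most $n^2-1$, so these matrices form a null set. We exclude the countable union of such sets.

Group the successful iterations into consecutive blocks of $m$. Let $x^b$ and $\Delta^b$ be the iterate and the step size at the first success of block $b$. Its $i$th success has step size $\tau^{w_i}\Delta^b$, where $w_i\le mg$. So the block has length $O(\Delta^b)$, and

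$$\Delta^{b+1}\le\tau^{w_i+mg}\Delta^b\quad\text{for every }i.$$

Taking $i=1$ gives $\Delta^{b+1}\le\tau^{mg}\Delta^b$. Call the block *regular* if all $w_i\ge-mg$. A regular block visits the points $x^b+\Delta^bBy_i$ of a configuration, and ends at $x^{b+1}$. Any other block satisfies $\Delta^{b+1}\le\Delta^b/\tau$.

We first show that $\Delta^b\to0$. The sizes $\Delta^b$ are bounded, because the run is. Suppose that infinitely many regular blocks have $\Delta^b\ge\varepsilon>0$. Along a subsequence, they have the same step size $\tau^w\Delta_0$ and the same configuration, and $x^b$ converges to some $x$. All the points $x+\tau^w\Delta_0By_i$ then lie on the level $f^*$, which was excluded. So every late block with $\Delta^b\ge\varepsilon$ satisfies $\Delta^{b+1}\le\Delta^b/\tau$. Hence $\limsup\Delta^b\le\tau^{mg}\varepsilon$ for every $\varepsilon$. It follows that $\Delta^b\to0$ and $\Delta_k\to0$.

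The rest follows the Łojasiewicz argument of [1]. The accumulation points form a compact subset of the level $f^*$. By the Łojasiewicz inequality [10], there are $\gamma\in[\frac12,1)$ and $c_1>0$ such that

$$\|\nabla f(x_k)\|\ge c_1(f(x_k)-f^*)^\gamma\quad\text{for large }k.\tag{6}$$

Put $H_b=(f(x^b)-f^*)^{1-\gamma}$. The values of $f$ decrease along a block. So for a late regular block, (4) gives $f(x^b)-f(x^{b+1})\ge c\Delta^b\|\nabla f(x^b)\|$. By concavity and (6),

$$H_b-H_{b+1}\ge(1-\gamma)cc_1\Delta^b .$$

Thus there is a constant $C_1$ such that every late block, regular or not, satisfies

$$\Delta^{b+1}\le\Delta^b/\tau+C_1(H_b-H_{b+1}).\tag{7}$$

Summing gives

$$\sum_{b'\ge b}\Delta^{b'}\le\frac\tau{\tau-1}\big(\Delta^b+C_1H_b\big).$$

The run therefore has finite length, and its limit $\hat x$ is stationary by (1). The same estimate, applied to the first block after iteration $k$, gives

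$$\|x_k-\hat x\|=O\big(\Delta_k+(f(x_k)-f^*)^{1-\gamma}\big).$$

At unsuccessful iterations, (1) and (6) show that this is $O(\Delta_k^\eta)$, with $\eta=(1-\gamma)/\gamma$. ∎

In summary, once the function is analytic and the basis is drawn at random from a density, cyclic search almost surely shows neither the second nor the third behavior of [2] on any bounded run. By Theorem 3.1, the exceptional set cannot be removed when $n\ge3$ and the meshes are nested. The proof depends on the change of poll set, and does not decide whether coordinate search itself converges for almost every basis.

## 5 Convergence for every basis in the plane

This last section shows that Theorem 3.1 needs three variables.

**Proposition 5.1** *Let $f$ be real analytic on $\mathbb R^n$ with $n\le2$, and let $B$ be any nonsingular matrix. Every bounded run of cyclic search, with poll sets in general position and no step size increases, converges to a stationary point.*

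**Proof:** By (1), $\Delta_k\to0$, and a limit of the run must be stationary. Suppose that the run does not converge. Since its steps tend to zero, its accumulation points form an uncountable connected set $\Omega$. This set lies in the level set $X=f^{-1}(f^*)$, where $f^*=\lim f(x_k)$. For $n=1$ this is impossible, because $f$ is nonconstant and $X$ is discrete.

Let $n=2$. In a bounded region, $X$ is a finite union of points and analytic arcs [8]. Near an interior point of an arc, choose analytic coordinates $(\sigma,\rho)$ with $X=\{\rho=0\}$. Then $f-f^*=\rho^lh(\sigma,\rho)$ for some $l\ge1$, where $h(\cdot,0)$ has isolated zeros. After discarding countably many points, we find $\bar x\in\Omega$ at which $h\ne0$. Absorbing $|h|^{1/l}$ into $\rho$, we have

$$|f-f^*|=|\rho|^l\qquad\text{and}\qquad\nabla\rho\ne0$$

on a neighborhood of a closed disc $K$ centered at $\bar x$.

There is $c>0$ such that, for all configurations, all $a\in\mathbb R$ and all $p\in\mathbb R^2$,

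$$\max_i\big|\,|a+p\cdot y_i|-|a|\,\big|\ge c\|p\|.\tag{8}$$

To see this, assume by homogeneity that $\|p\|=1$. The left side is continuous. It is positive, because $(a+p\cdot y)^2-a^2$ does not vanish on the configuration. It does not depend on $a$ when $|a|\ge\max_i\|y_i\|$. Compactness gives (8).

Use the blocks of Section 4, now with $H_b=(f(x^b)-f^*)^{1/l}$. For a late regular block starting in $K$, expand $\rho$ to first order and apply (8) with $a=\rho(x^b)/\Delta^b$ and $p=B^T\nabla\rho(x^b)$. This gives

$$H_b-H_{b+1}\ge c\Delta^b\|B^T\nabla\rho(x^b)\|-O\big((\Delta^b)^2\big)\ge c'\Delta^b$$

for a constant $c'>0$. So (7) holds for all late blocks starting in $K$. Consequently, consecutive blocks that start in $K$, from block $b$ onward, have total length $O(\Delta^b+H_b)$. This quantity tends to zero.

Since $\bar x$ is an accumulation point of the $x^b$, the run eventually remains in any given disc about $\bar x$. Hence it converges, a contradiction. ∎
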